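# Error-Correction Objectives Are Inconsistent for Almost All Large Perfect Phylogenies, Whatever the Edge Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

A perfect phylogeny is often fitted to noisy mutation data by minimizing the weighted number of entries that must be flipped. Satas, Myers and Shah proved that, for any weights and any independent error rates in $(0,1/2)$, this objective is inconsistent for some tree with some edge lengths. They asked whether any error regime restores consistency when all edges have equal length, and how far the optimum can lie from the truth.

We show that on almost all large trees no choice of edge lengths restores consistency. For fixed weights and error rates, every tree of minimum expected cost on $n$ leaves has $O(n/\log n)$ cherries, whatever the true tree and its edge lengths. For every finite number of mutations, with probability at least $1-n^{-n}$, the same bound holds for at least one minimum-cost tree. Hence the objective is inconsistent under every edge length distribution for all but an exponentially small fraction of topologies. For uniform and Yule trees, a minimizer of the expected cost contains, on average, a vanishing fraction of the true non-singleton clades.

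For a range of weights that includes unit and likelihood weights, we also show that the order $n/\log n$ is attained, and that large caterpillars are not recovered under equal edge lengths either. The results are asymptotic in $n$, and the constants are large.

**2012 ACM Subject Classification** Applied computing → Computational genomics; Mathematics of computing → Probability and statistics

**Keywords and phrases** Perfect Phylogeny, Minimum-Flip Problem, Phylogenetic Inconsistency, Tree Shape, Single-Cell Sequencing

## 1 Introduction

In a binary perfect phylogeny, the leaves that carry a mutation form a clade of the tree. Measurement errors destroy this structure. A standard remedy is to select the tree that can be reconciled with the data by the cheapest set of corrections, or flips [2]. With suitable weights, this amounts to maximizing the likelihood jointly over the tree and the placement of the mutations, an approach used to reconstruct cell lineages from single-cell data [14, 16].

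Satas, Myers and Shah [14] proved that these objectives are statistically inconsistent. Their counterexamples concentrate the edge lengths on edges that favor a competing tree. This leaves room for the objective to succeed on typical trees with moderate edge lengths, or at least to return a tree close to the true one. They left both the case of equal edge lengths and the distance to the global optimum as open questions.

In this work, we show that the objective restricts the shape of its own optimum. A *cherry* is a pair of sibling leaves, and a random tree on $n$ leaves has a number of cherries proportional to $n$ [10]. We prove that, for any fixed weights and error rates, a tree with more than $c_0n/\log n$ cherries always has a nearest neighbor of strictly smaller expected cost. The constant $c_0$ depends on neither the true tree nor its edge lengths. For large $n$, this strengthens the theorem of [14] in three ways.

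- Inconsistency holds for *almost every* tree and *every* edge length distribution, including equal edge lengths.
- For perfectly balanced trees and typical random trees, the limiting estimate misses all but a vanishing fraction of the true non-singleton clades.
- No sample size avoids the problem. For every number of mutations, a true tree with that many cherries is the unique optimum with probability at most $n^{-n}$.

We then prove lower bounds on the number of cherries for a range of weights that includes the usual choices. They show that the order $n/\log n$ cannot be improved in general.

### 1.1 Related work

**Inconsistency of error-correction objectives.** The closest work, and the strongest previous result on this question known to us, is [14]. It gives a three-leaf counterexample for all weights and error rates. It also shows that, of any two neighboring trees, at least one is not recovered under some edge lengths. Its computations on up to nine leaves find a preference for caterpillar-like trees at single-cell error rates. We take from that paper the model, the comparison of neighboring trees, and the observation that a caterpillar can absorb errors that a balanced quartet cannot.

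**Inconsistency of other criteria.** Felsenstein [4] showed that parsimony can converge to a wrong tree, and Kim [7] studied this for larger numbers of taxa. Steel and Rodrigo [15] proved inconsistency of matrix representation with parsimony for supertrees. Mossel, Roch and Steel [12] showed that ancestral maximum likelihood, which also optimizes over hidden assignments, collapses any tree to a star in a suitable zone of branch lengths. These results exhibit regions of parameter space in which a method fails. For the trees considered here, the region is the entire simplex of edge lengths.

**Probabilistic tools.** Our main theorem uses only that changing one entry of a pattern changes its probability by a bounded factor. This is a uniform version of the finite-energy condition of percolation theory [13]. We exploit it by weighted double counting, in the spirit of the switching method [9]. The lower bounds use the classical Cramér–Lundberg estimates for random walks [3], familiar from the statistics of sequence scores [6].

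## 2 Background

### 2.1 Perfect phylogenies

All trees are rooted and binary, with $n\ge3$ labeled leaves and a trunk edge above the last common ancestor. Each edge $e$ determines the *clade* $D_e$ of leaves below it. We identify a tree with its set of $2n-1$ clades, and each node with its clade. A cherry is a clade of size two, and a *caterpillar* is a tree with exactly one cherry.

If $K$ and $B$ are siblings and $J$ is a child of $B$, then replacing the clade $B$ by $K\cup J$ gives another tree. This operation is a nearest-neighbor interchange, and the result is an *NNI neighbor*. Logarithms are natural.

**Observation model.** We use the model of [14]. The true tree $T^*$ has edge lengths $p_e>0$ that sum to one. A mutation selects edge $e$ with probability $p_e$, and its true pattern is the indicator vector of $D_e$. Each 1 is then misread as 0 with probability $\alpha$, and each 0 as 1 with probability $\beta$, independently, where $\alpha,\beta\in(0,1/2)$. The observed matrix $\hat X$ consists of $m$ independent columns generated in this way.

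Write $\Pr(x)$ for the probability of observing the pattern $x\in\{0,1\}^n$, and put $\lambda=\max\{\frac{1-\alpha}{\alpha},\frac{1-\beta}{\beta}\}$. Then

$$0<\Pr(x)\le\lambda\Pr(x')\quad\text{whenever $x$ and $x'$ differ in one entry.}\tag{1}$$

Indeed, (1) holds conditionally on the true pattern, and it is preserved by averaging.

### 2.2 The minimum flip-cost objective

Let $w_P,w_N>0$ be the costs of correcting an observed 0 to 1 and an observed 1 to 0, respectively. The *flip cost* $C(T,x)$ is the least cost of turning $x$ into the indicator vector of a clade of $T$. The cost $C(T,\hat X)$ is the sum over the columns.

► **Problem 1** (Minimum flip-cost perfect phylogeny, MFCP [14]). *Given $\hat X$, find a tree $T$ for which $C(T,\hat X)$ is smallest.*

Unit weights give the minimum-flip problem. The *likelihood weights* $w_P=\log\frac{1-\beta}{\alpha}$ and $w_N=\log\frac{1-\alpha}{\beta}$ give joint maximum likelihood [14].

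It is convenient to maximize a score. For any set $D$ of leaves, let

$$S_x(D)=w_N\,|\{i\in D:x_i=1\}|-w_P\,|\{i\in D:x_i=0\}|,\qquad M_T(x)=\max_{D\in T}S_x(D).$$

Turning $x$ into the indicator of $D$ costs $w_N\sum_ix_i-S_x(D)$, so

$$C(T,x)=w_N\sum_i x_i-M_T(x).\tag{2}$$

A clade attaining $M_T(x)$ is called a *best clade*. We omit $x$ when it is clear. Throughout, we use the constants

$$w=\min\{w_P,w_N\},\quad \kappa=\frac{w_N}{w},\quad \rho=\frac{w_P}{w_P+w_N},\quad \theta=3^{4/\rho},\quad \Gamma=1+\frac{8\lambda\theta}{\rho}.$$

Implied constants, and the meaning of "large $n$", depend only on $\alpha,\beta,w_P,w_N$.

## 3 Inconsistency of MFCP Under All Edge Lengths

### 3.1 Optimal trees have few cherries

Let $\bar C(T)=\sum_x\Pr(x)\,C(T,x)$ be the expected cost of one mutation.

► **Definition 2** (Consistency [14]). *MFCP is consistent for $(T^*,\mathbf p)$ if $T^*$ is the only minimizer of $\bar C$.*

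There are finitely many trees. By the law of large numbers, almost surely every solution of Problem 1 minimizes $\bar C$ once $m$ is large enough. In particular, if some tree has strictly smaller expected cost than $T^*$, then $T^*$ eventually ceases to be a solution.

► **Theorem 3** (Few cherries). *For any $w_P,w_N>0$ and $\alpha,\beta\in(0,1/2)$, there is a constant $c_0$ such that the following hold for every $n\ge3$, every true tree $T^*$ on $n$ leaves, and every edge length distribution $\mathbf p$.*

**(a)** *Every tree with more than $c_0n/\log n$ cherries has an NNI neighbor of strictly smaller expected cost.*

**(b)** *For every $m\ge1$, with probability at least $1-n^{-n}$, some minimizer of $C(\cdot,\hat X)$ has at most $c_0n/\log n$ cherries.*

*In particular, if $T^*$ has more than $c_0n/\log n$ cherries, then MFCP is inconsistent for every $\mathbf p$. Moreover, for every $\mathbf p$ and $m$, such a tree is the unique solution with probability at most $n^{-n}$.*

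► **Remark 4.** The proof uses only (1) and the fact that the columns are independent and identically distributed. The theorem therefore remains valid for any distribution of true patterns, including those produced by mutation losses or homoplasy.

#### Intuition: existing clades compete, while a new clade does not

A small clade lowers the cost only on patterns for which all scores are small. Let $\pi$ be the probability of such a pattern. A pattern cannot have two different unique best clades, so among $N$ small clades a typical one is needed with probability at most $\pi/N$. In contrast, a new and slightly larger clade becomes the best one after a few entries of the pattern are changed. It is therefore useful with probability comparable to $\pi$.

To make room for the new clade, we may have to remove a large clade. If that large clade is rarely needed, the exchange pays off. If it is often needed, then a near copy of it would also be useful, and we can trade a small clade for that copy. In both cases some neighbor wins, and the edge lengths never enter the argument.

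### 3.2 Cost comparison at a fork

Setting a group of entries to 1 also raises the scores of all the clades that contain it. The next lemma shows that we can compensate for this at a cost in probability that does not depend on $n$.

► **Lemma 5** (Switching). *Let $R$ be a set of $d\ge1$ leaves, and let $Z_1\subsetneq\dots\subsetneq Z_q$ be nonempty sets of leaves disjoint from $R$. Let $E$ be a set of patterns that is closed under changing a 1 to a 0 within $Z_q$. Suppose that $S_x(Z_j)\le d(w_P+w_N)$ for all $x\in E$ and all $j$. Form $E'$ by taking the patterns $x\in E$ that satisfy $S_x(Z_j)\le-w_P$ for all $j$, and overwriting their entries in $R$ with ones. Then*
$$\Pr(E')\ge\Gamma^{-(2d+1)}\Pr(E).$$

The proof is in Appendix A.1. We apply the lemma to the following configuration.

► **Definition 6** (Fork). *A fork of $T$ consists of sibling clades $K,B$ with $2\le|K|\le|B|$, a leaf child $\{u\}$ of $K$, and a child $J$ of $B$. It is located at the node $K\cup B$. Its size is $s=|K|+|J|$, and its type is the pair $(|K|,s)$.*

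A fork defines two NNI neighbors of $T$. The *merge* $T_{\rm mg}$ replaces $B$ by $K\cup J$. The *shift* $T_{\rm sh}$ replaces $K$ by $B\cup\{u\}$.

Put $t=(s-1)w_N$, $\mathcal L=\{M_T\le t\}$ and $\pi=\Pr(\mathcal L)$. The all-zero pattern lies in $\mathcal L$, so $\pi>0$. Three events cover the patterns on which a neighbor can lose:

$$U=\{K\text{ is the only best clade}\},\quad V=\{B\text{ is the only best clade}\}\cap\mathcal L,\quad H=\{S(B)=M_T>t\}.$$

Two events describe patterns on which a neighbor gains:

$$G=\{S(K\cup J)\ge M_T+w\},\qquad G'=\{S(B\cup\{u\})\ge M_T+w\}.$$

► **Lemma 7** (Gains and losses). *For every fork and every pattern $x$,*

$$C(T,x)-C(T_{\rm mg},x)\ge w\big(\mathbf 1_G-\kappa s(\mathbf 1_V+\mathbf 1_H)\big),\qquad C(T,x)-C(T_{\rm sh},x)\ge w\big(\mathbf 1_{G'}-\kappa\mathbf 1_U\big).\tag{3}$$

*Moreover,*

$$\Pr(G)\ge\Gamma^{-(2s+1)}\pi,\qquad \Pr(G')\ge\Gamma^{-3}\Pr(H).\tag{4}$$

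**Proof.** On $G$, the merge raises the best score by at least $w$. It can lower the best score only if $B$ is the only best clade, which implies $V$ or $H$. The decrease is at most $|J|w_N\le\kappa sw$, because $B\setminus J$ remains a clade. Similarly, the shift gains at least $w$ on $G'$. It loses only on $U$, and then by at most $w_N$, because $K\setminus\{u\}$ remains a clade. By (2), this proves (3).

Let $A_1\subsetneq\dots\subsetneq A_q$ be the clades that contain $K\cup B$.

For the first bound in (4), apply Lemma 5 with $R=K\cup J$, $Z_j=A_j\setminus R$ and $E=\mathcal L$. The set $\mathcal L$ is closed under changing ones to zeros, and on it
$$S(Z_j)=S(A_j)-S(R)\le t+sw_P\le s(w_P+w_N).$$
For a pattern in $E'$ we have $S(R)=t+w_N$, and the clades of $T$ score as follows.

- A clade disjoint from $R$ is unaffected by the overwriting, so it scores at most $t$.
- A clade inside $K$ or $J$ has at most $s-1$ leaves, so it scores at most $t$.
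- The clade $B=Z_1\cup J$ scores at most $|J|w_N-w_P\le t$.
- Each $A_j$ scores at most $S(R)-w_P$.

These are all the clades of $T$, so $E'\subseteq G$.

For the second bound, take $R=\{u\}$, $Z_j=A_j\setminus(B\cup\{u\})$ and $E=H$. Changing a 1 to a 0 outside $B$ preserves $H$, and on $H$
$$S(Z_j)=S(A_j)-S(B)-S(\{u\})\le w_P.$$
For a pattern in $E'$ we have $S(B\cup\{u\})=S(B)+w_N$. The clades that avoid $u$ score at most $S(B)$. The clades $\{u\}$ and $K$ score at most $t<S(B)$. Each $A_j$ scores at most $S(B\cup\{u\})-w_P$. Hence $E'\subseteq G'$. ◀

### 3.3 A tree with many forks is beaten by a neighbor

Let $Q_s=\kappa^2s\,\Gamma^{2s+4}$.

► **Proposition 8.** *If a tree $T$ has more than $Q_s$ forks of size $s$ at distinct nodes, then it has an NNI neighbor of strictly smaller expected cost, whatever $T^*$ and $\mathbf p$ are.*

**Proof.** Let $N>Q_s$ be the number of these forks. They share the event $\mathcal L$. Their clades $K_i,B_i$ are all distinct, so the $2N$ events $U_i,V_i$ are pairwise disjoint. These events lie in $\mathcal L$, since $S(K_i)\le|K_i|w_N\le t$. Some fork therefore satisfies

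$$\Pr(U)+\Pr(V)\le\pi/N.\tag{5}$$

Suppose that neither its shift nor its merge has smaller expected cost than $T$. For the shift, (3) and (4) give
$$\Pr(H)\le\Gamma^3\Pr(G')\le\kappa\Gamma^3\Pr(U).$$
For the merge, they then give
$$\pi\le\Gamma^{2s+1}\Pr(G)\le\kappa s\,\Gamma^{2s+1}\big(\Pr(V)+\Pr(H)\big)\le Q_s\big(\Pr(U)+\Pr(V)\big)\le\frac{Q_s}{N}\,\pi.$$
Since $\pi>0$ and $N>Q_s$, this is a contradiction. ◀

It remains to find many small forks. The following counting lemma is proved in Appendix A.2.

► **Lemma 9** (Cherries yield forks). *Let $T$ have $n$ leaves and $L\ge2$ cherries, and put $k=18n/L$. Then $T$ has at least $n/k^4$ forks at distinct nodes, all of the same type and of size at most $k$.*

**Proof of Theorem 3(a).** Choose $\Lambda\ge e$ such that $k^4Q_k\le\Lambda^k$ for all real $k\ge3$, and take $c_0\ge72\log\Lambda$. If $L>c_0n/\log n$, then $L\ge2$ and $k=18n/L<\log n/(4\log\Lambda)$. Hence $k<\log n$ and $k^4Q_k<n^{1/4}$. Lemma 9 provides $N$ forks of one type and of size $s\le k$, with

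$$N\ge n/\log^4n,\qquad Q_s\le n^{1/4},\qquad N/Q_s\ge n^{3/4}.\tag{6}$$

Proposition 8 now applies. ◀

### 3.4 No sample size avoids the bias

The proof of Theorem 3(b) is in Appendix A.3, and we outline it here. For a fixed tree with many cherries, there are two cases. If $m\pi$ is large, the comparison in Proposition 8 is visible in the sample. If $m\pi$ is small, some clade $K$ is needed by no column, so the corresponding shift does not increase the cost. Both conclusions hold with probability high enough for a union bound over all trees.

## 4 The prevalence and severity of inconsistency

### 4.1 No error regime restores consistency under equal edge lengths

A clade of shape $((a,b),(c,d))$, called a *balanced quartet*, carries a fork of size 3. Proposition 8 therefore gives the following.

► **Corollary 10.** *If $T^*$ has more than $Q_3=3\kappa^2\Gamma^{10}$ balanced quartets, then MFCP is inconsistent for every $\mathbf p$. In particular, for all $w_P,w_N>0$ and $\alpha,\beta\in(0,1/2)$, it is inconsistent on every perfectly balanced tree with equal edge lengths and more than $4Q_3$ leaves.*

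This answers the question at the end of Section 4.1 of [14]. The number of quartets required does not depend on $n$.

### 4.2 Almost every tree is affected

We consider two standard models of random trees, both grown one leaf at a time. In the *uniform model*, the new leaf is attached to a uniformly chosen edge, the trunk included. This makes all $(2n-3)!!$ labeled trees equally likely. In the *Yule model*, it is attached to a uniformly chosen leaf edge.

► **Corollary 11.** *Fix the weights and error rates, and draw $T^*$ from the uniform or the Yule model. With probability $1-e^{-\Omega(n)}$ as $n\to\infty$, the tree $T^*$ has the following property: for every $\mathbf p$, some NNI neighbor of $T^*$ has strictly smaller expected cost.*

**Proof.** The number of cherries never decreases during growth. It increases when the new leaf is attached to the edge of a leaf that is not in a cherry. If the current tree has $j\ge n/2$ leaves and at most $n/20$ cherries, this has probability at least $(j-n/10)/(2j)\ge0.4$ in both models. The final tree thus has at most $n/20$ cherries with probability at most
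$$\Pr\big(\mathrm{Bin}(\lfloor n/2\rfloor,0.4)\le n/20\big)=e^{-\Omega(n)}.$$
For large $n$ we have $n/20>c_0n/\log n$, so Theorem 3(a) applies. ◀

### 4.3 The optimum misses almost all true clades

A tree has $n-1$ non-singleton clades. Let $\sigma(T^*)$ be the largest number of these that $T^*$ shares with a tree having at most $c_0n/\log n$ cherries. By Theorem 3, for every $\mathbf p$, the number $\sigma(T^*)$ bounds each of the following:

- the number of true non-singleton clades in any minimizer of the expected cost;
- for each $m$, with probability at least $1-n^{-n}$, the number of true non-singleton clades common to all minimizers of $C(\cdot,\hat X)$.

► **Corollary 12.** *Fix the weights and error rates. If $T^*$ is perfectly balanced, then $\sigma(T^*)=O(n\log\log n/\log n)$. Under the Yule model, $\mathbb E\,\sigma(T^*)=O(n/(\log n)^{1/2})$. Under the uniform model, $\mathbb E\,\sigma(T^*)=O(n/(\log n)^{1/3})$.*

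**Proof.** Let $L=c_0n/\log n$, and let $N_j$ be the number of clades of size $j$ in $T^*$. Shared clades of a given size $j\ge2$ are disjoint, and each contains a cherry of the other tree. Hence
$$\sigma(T^*)\le\sum_{j\ge2}\min\{L,N_j\}.$$

A perfectly balanced tree has $O(\log\log n)$ distinct clade sizes up to $\log n$, and $O(n/\log n)$ larger clades. This proves the first claim.

In the Yule model, $\mathbb EN_j=2n/(j(j+1))$ for $2\le j<n$ (see [1]). Splitting the sum at $h=(\log n)^{1/2}$ gives $\mathbb E\sigma\le Lh+O(n/h)$.

In the uniform model, contracting a clade to a leaf and applying Stirling's formula gives
$$\mathbb EN_j=\binom nj\frac{(2j-3)!!\,(2n-2j-1)!!}{(2n-3)!!}=O\!\left(\frac{n^{3/2}}{j^{3/2}(n-j+1)^{1/2}}\right).$$
Splitting at $h=(\log n)^{2/3}$ gives $\mathbb E\sigma\le Lh+O(n/\sqrt h+\sqrt n)$. ◀

Thus the normalized Robinson–Foulds distance between $T^*$ and any minimizer of $\bar C$ tends to its maximum value of 1. The convergence is uniform in $\mathbf p$, and holds in probability for the random models.

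### 4.4 The bias stops short of the caterpillar

Suppose that a leaf without the mutation has negative expected score, that is,

$$\beta w_N<(1-\beta)w_P.\tag{7}$$

This holds for unit weights. It also holds for likelihood weights, where the difference between the two sides is a Kullback–Leibler divergence.

► **Proposition 13** (Lower bounds). *Fix weights and error rates satisfying (7). There is $c_1>0$ such that, for all $n\ge3$, $T^*$ and $\mathbf p$, the number $L$ of cherries of any minimizer of $\bar C$ satisfies the following.*

**(a)** *If $\sum_ep_e|D_e|\le2$, then $L\ge c_1n/\log n$.*

**(b)** *If the leaf edges have total length $\ell$, then $L\ge c_1\ell\,n/\log^2n$.*

The proof is in Appendix A.4. The hypothesis of (a) holds on any tree whose non-leaf edges have total length at most $1/n$. Under (7), the order $n/\log n$ in Theorem 3(a) is therefore optimal.

Equal edge lengths give $\ell>1/2$. In that case, under (7), every minimizer has between $\Omega(n/\log^2n)$ and $O(n/\log n)$ cherries, whatever the true tree. In particular, MFCP is then inconsistent on large caterpillars as well.

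## 5 Discussion

We have shown that, at fixed positive error rates, the flip objective excludes almost all large topologies regardless of edge lengths. The failure lies in the objective, since the data do identify the tree. For known error rates, the error channel of each entry has determinant $1-\alpha-\beta\neq0$, so the distribution of observed patterns determines that of the true patterns.

Two limitations should be noted. First, our constants are far too large to give numerical conclusions for current single-cell datasets. In particular, the theorem does not conflict with the preference for more balanced trees that [14] observed on small trees at high false positive rates. Second, the differences in expected cost that we exhibit can be exponentially small in $n$. At moderate sample sizes they may appear as ties, which is why Theorem 3(b) concerns some minimizer and not every minimizer.

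It would be useful to find the tree size at which this bias begins for realistic error rates. The exact order of the number of cherries under equal edge lengths is also open, as our bounds differ by a factor of $\log n$. Finally, we do not know which of the trees with few cherries can be recovered under some choice of edge lengths. The simulation methods of [8, 14] could help with all three questions.

## A Proofs and derivations

### A.1 Proof of Lemma 5

Let $z_j=|Z_j|$, let $a_j(x)$ be the number of ones of $x$ in $Z_j$, and put $b_j=\lfloor\rho(z_j-1)\rfloor+1$. Then
$$b_j\ge\max\{1,\rho(z_j-1)\}\ge\rho z_j/2.$$
Since $S_x(Z_j)=(w_P+w_N)(a_j(x)-\rho z_j)$, for each integer $r\ge0$ we have
$$S_x(Z_j)\le r(w_P+w_N)-w_P\iff a_j(x)-b_j\le r-1.$$
Let $E_r$ be the set of $x\in E$ that satisfy this for all $j$. By hypothesis, $E_{d+1}=E$. We will prove that

$$\Pr(E_r)\le\Gamma\Pr(E_{r-1})\qquad(r\ge1).\tag{8}$$

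This suffices. It gives $\Pr(E_0)\ge\Gamma^{-(d+1)}\Pr(E)$. By (1), the patterns that agree with a given $y\in E'$ outside $R$ have total probability at most $(1+\lambda)^d\Pr(y)$. Hence $\Pr(E_0)\le\Gamma^d\Pr(E')$, and the lemma follows.

To prove (8), define
$$h_j(x)=\min\{1,\theta^{a_j(x)-b_j}\},\qquad f_j(x)=h_j(x)\prod_{l<j}(1-h_l(x)).$$
If we scan $j=1,2,\dots,q$ and stop at each index with probability $h_j(x)$, then $f_j(x)$ is the probability of stopping at $j$. Thus $\sum_jf_j(x)\le1$, with equality if some $h_j(x)=1$.

**Weight leaving a pattern.** Let $x\in E_r\setminus E_{r-1}$. Some $j$ has $a_j(x)-b_j=r-1\ge0$, so $\sum_jf_j(x)=1$. If $a_j(x)<b_j/2$, then
$$f_j(x)\le\theta^{-b_j/2}\le\theta^{-\rho z_j/4}=3^{-z_j}.$$
The $z_j$ are distinct positive integers, so these indices have total weight at most $1/2$. Every other index has $a_j(x)/z_j\ge\rho/4$. Therefore

$$\sum_j\ \sum_{i\in Z_j:\,x_i=1}\frac{f_j(x)}{z_j}\ge\frac\rho8.\tag{9}$$

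**Weight entering a pattern.** Consider a nonzero term $(j,i)$ of (9), and let $x'$ be $x$ with entry $i$ changed to 0. Then $x'\in E$. For $l<j$ we have $h_l(x)<1$, so $a_l(x')-b_l\le-1\le r-2$. For $l\ge j$ the count $a_l$ has dropped by one, so again $a_l(x')-b_l\le r-2$. Hence $x'\in E_{r-1}$.

We have $h_j(x)\le\theta h_j(x')$, and $h_l(x)\ge h_l(x')$ for all $l$. Thus $f_j(x)\le\theta f_j(x')$. Also $\Pr(x)\le\lambda\Pr(x')$ by (1). For fixed $(j,i)$, the map $x\mapsto x'$ is injective. Multiplying (9) by $\Pr(x)$ and summing over $x$ gives
$$\frac\rho8\Pr(E_r\setminus E_{r-1})\le\lambda\theta\sum_{x'\in E_{r-1}}\Pr(x')\sum_j\sum_{i\in Z_j}\frac{f_j(x')}{z_j}\le\lambda\theta\Pr(E_{r-1}).$$
Since $\Gamma=1+8\lambda\theta/\rho$, this is (8). ◀

### A.2 Proof of Lemma 9

Call an internal node a *branch node* if it has no leaf child. There are $n-2L$ nodes with exactly one leaf child, and hence $L-1$ branch nodes.

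Call a maximal clade containing exactly one cherry a *comb*. The $L$ combs are disjoint. Each has a leaf child and, since $L\ge2$, is itself a child of a branch node. Let $n_i$ be the number of branch nodes with $i$ comb children. From $n_0+n_1+n_2=L-1$ and $n_1+2n_2=L$ we get $n_0=n_2-1$.

We first select *candidates*, which satisfy Definition 6 except possibly for the condition $|K|\le|B|$.

- At a node with two comb children, let $K$ be a smaller one, $B$ the other, and $J$ a leaf child of $B$.
- At a branch node with one comb child $K$ and another child $B$, let $J$ be a child of $B$ that is a leaf or a comb. This is possible unless $B$ is one of the $n_0$ branch nodes with no comb child.

The number of candidates is at least
$$\max\{n_2,\;n_2+n_1-n_0\}=\max\{n_2,\;n_1+1\}\ge L/3.$$
Their clades $K$ are distinct combs, and their clades $J$ are distinct leaves or combs. So their sizes sum to at most $3n$. At most $3n/k=L/6$ candidates have size greater than $k$, which leaves at least $L/6$ of size at most $k$.

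Assign each of these to a fork of size at most $k$, as follows. If $|K|\le|B|$, assign the candidate to itself. Otherwise $B$ is not a comb, so it contains at least two cherries. A lowest branch node within $B$ has two comb children. The candidate at that node is a fork of size at most $|B|<|K|<k$, and we assign our candidate to it.

In the second case, the candidate is located at an ancestor of the fork with fewer than $2k$ leaves. Each fork thus receives at most $2k$ candidates. We obtain at least $L/(12k)$ forks of size at most $k$ at distinct nodes. There are at most $k^2$ types, so one type occurs at least $L/(12k^3)\ge n/k^4$ times. ◀

### A.3 Proof of Theorem 3(b)

We may assume that $n$ is large, because enlarging $c_0$ makes the statement trivial for bounded $n$. Fix a tree $T$ with more than $c_0n/\log n$ cherries. Take $N$ forks of a common type $(d,s)$ that satisfy (6), and write $Q=Q_s$.

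We claim that, except with probability at most $n^{-2n}$, either $T$ has a neighbor of strictly smaller cost on $\hat X$, or it has a shift of no greater cost.

The claim implies the theorem. There are $(2n-3)!!\le n^n$ trees, so with probability at least $1-n^{-n}$ the claim holds for all such $T$ at once. A shift strictly increases $\sum_{D\in T}|D|$, because $|B|+1>|K|$. Among the minimum-cost trees, one that maximizes this sum therefore has at most $c_0n/\log n$ cherries.

**Small clades are very rarely needed.** We first show that

$$\Pr(U_1\cup\dots\cup U_N)\le2^{-\sqrt n}\,\pi.\tag{10}$$

The clades $K_i$ are distinct and have the same size $d$, so they are disjoint. Call $K_i$ *full* if all its entries are 1. Let $F_j$ be the event that $M_T\le dw_N$ and at most $j$ of the $K_i$ are full. It is closed under changing ones to zeros, and $F_j\subseteq\mathcal L$. Also $U_i\subseteq F_1$, since any other full clade $K_{i'}$ would score at least as much as $K_i$.

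Apply Lemma 5 with $R=K_i$, $E=F_j$, and the sets $A\setminus K_i$, where $A$ ranges over the proper ancestors of $K_i$. On $F_j$, these sets score at most $dw_N+dw_P$. For a pattern in $E'$, the clades inside $K_i$ and the ancestors of $K_i$ score at most $dw_N$. The other clades are unaffected by the overwriting. Hence $E'\subseteq F_{j+1}\cap\{K_i\text{ is full}\}$. Summing over $i$ and using $\Gamma^{2d+1}\le Q$ gives
$$(j+1)\Pr(F_{j+1})\ge\frac NQ\Pr(F_j)\ge n^{3/4}\Pr(F_j).$$
For large $n$, it follows that $\Pr(F_{j+1})\ge2\Pr(F_j)$ for $1\le j\le\lceil\sqrt n\rceil$. This proves (10).

**Case 1: $m\pi\le n^2$.** By (10), the probability that at least $N$ columns lie in $\bigcup_iU_i$ is at most
$$\binom mN\big(2^{-\sqrt n}\pi\big)^N\le\big(n^22^{-\sqrt n}\big)^N\le n^{-2n}$$
for large $n$, since $N\ge n/\log^4n$. Otherwise, as the $U_i$ are disjoint, some $U_i$ contains no column. By (3), the shift at that fork does not increase the cost.

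**Case 2: $m\pi>n^2$.** Write $\#E$ for the number of columns in an event $E$. We use two Chernoff bounds for a binomial variable $Y$ [11, Theorems 4.4 and 4.5]:

- if $\mathbb EY\le z/6$, then $\Pr(Y\ge z)\le2^{-z}$;
- if $\mathbb EY\ge z$, then $\Pr(Y\le z/2)\le e^{-z/8}$.

Choose a fork that satisfies (5), and put $y=m\pi/(48Q)\ge n^{7/4}/48$. For large $n$ we have $N\ge288Q$, so $\mathbb E\,\#(U\cup V)\le y/6$. By (4), $\mathbb E\,\#G\ge48\kappa^2s\Gamma^3y$. Except with probability at most $2e^{-y/4}$, we therefore have
$$\#U+\#V<y\qquad\text{and}\qquad\#G>24\kappa^2s\Gamma^3y.$$

If $\mathbb E\,\#H\le2\kappa\Gamma^3y$, then $\#H<12\kappa\Gamma^3y$ except with probability at most $e^{-y/4}$. Then $\kappa s(\#V+\#H)<\#G$, and by (3) the merge is strictly cheaper.

If $\mathbb E\,\#H>2\kappa\Gamma^3y$, then (4) gives $\mathbb E\,\#G'\ge2\kappa y$. Except with probability at most $e^{-y/4}$, we get $\#G'>\kappa y>\kappa\,\#U$. By (3), the shift is then strictly cheaper.

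The total failure probability in this case is at most $3e^{-y/4}\le n^{-2n}$ for large $n$. This proves the claim. ◀

### A.4 Proof of Proposition 13

Every tree has a cherry, so by decreasing $c_1$ we may assume that $n$ is large. Below, $c$ denotes a positive constant that may change from line to line.

**Random walk estimates.** Let $\Pr_0$ be the law under which all entries are independently 1 with probability $\beta$. Along any ordering of the leaves, the scores of the initial segments form a random walk $W_j$. Its step $\xi$ has negative mean by (7), so there is $\tau>0$ with $\mathbb E_0e^{\tau\xi}=1$. The maximal inequality for the martingale $e^{\tau W_j}$ gives

$$\Pr\nolimits_0\Big(\max_jW_j\ge y\Big)\le e^{-\tau y}\qquad(y>0).\tag{11}$$

Every non-singleton clade contains a cherry, and the clades containing a given cherry are initial segments of one ordering. For a tree $T$ with $L$ cherries, it follows that

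$$\Pr\nolimits_0(M_T\ge y)\le Le^{-\tau y}\qquad(y>w_N).\tag{12}$$

Under the law tilted by $e^{\tau\xi}$, the steps have mean $\mu>0$. Let $h=\lceil4\log n/(\tau\mu)\rceil$ and $0<y\le2\log n/\tau$. By Chebyshev's inequality, for large $n$ the tilted walk reaches $y$ within $h$ steps with probability at least $1/2$. At the first such time its value is at most $y+w_N$. Undoing the tilt gives

$$\Pr\nolimits_0\Big(\max_{j\le h}W_j\ge y\Big)\ge\tfrac12e^{-\tau(y+w_N)}.\tag{13}$$

Let $T$ minimize $\bar C$, and let $L$ be its number of cherries. By (2), $T$ maximizes $\mathbb EM_T$.

**Part (a).** Integrating (12) gives $\mathbb E_0M_T\le(\log L)/\tau+O(1)$.

Let $T_0$ be a tree with $L_0=\lfloor n/h\rfloor$ disjoint caterpillar clades of size $h$, and put $y_0=(\log L_0)/\tau$. By (13) and independence,
$$\Pr\nolimits_0(M_{T_0}<y)\le\exp\big(-ce^{\tau(y_0-y)}\big)\qquad(0<y\le y_0).$$
Since $M_{T_0}\ge-w_P$, integration gives $\mathbb E_0M_{T_0}\ge y_0-O(1)$.

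A pattern generated on edge $e$ can be coupled with a $\Pr_0$-pattern so that they differ only within $D_e$. Changing one entry changes the best score by at most $w_P+w_N$. The hypothesis therefore gives $|\mathbb EM-\mathbb E_0M|\le2(w_P+w_N)$ for every tree. Now $\mathbb EM_T\ge\mathbb EM_{T_0}$ implies $\log L\ge\log L_0-O(1)$, which proves (a).

**Part (b).** We may assume that $L\le n/(6h)$, since otherwise the claim already holds. The $n-2L$ nodes with exactly one leaf child form at most $2L-1$ paths. These contain at least
$$(n-2L)/h-2L\ge n/(2h)$$
disjoint runs of $h$ consecutive nodes. Each run consists of clades $B\cup\{u_1,\dots,u_j\}$ for $1\le j\le h$, where $B$ is a clade.

Given a run, form a tree $T'$ by removing its clades with $j<h$ and adding the clades $\{u_1,\dots,u_j\}$ for $2\le j\le h$. Let $M^\circ$ be the best score among the clades common to $T$ and $T'$.

Since $B$ is retained, $M_T-M^\circ\le hw_N$. This difference is positive only if all the best clades were removed, and these events are disjoint for different runs. We may therefore fix a run with

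$$\mathbb E(M_T-M^\circ)\le2h^2w_N/n.\tag{14}$$

Put $R=\{u_1,\dots,u_h\}$ and $y=w_N+\log(2L)/\tau$. Consider three events under $\Pr_0$.

1. Every clade of $T$ disjoint from $R$ scores less than $y$. By (12), this has probability at least $1/2$.
2. Every clade $A\supseteq B\cup R$ satisfies $S(A\setminus R)\le-w_P$. These scores are values of one random walk. It suffices that its first two steps are negative and that it never regains $w_P$ from that point. By (11), this has probability at least $(1-\beta)^2(1-e^{-\tau w_P})$.
3. The maximum $Y=\max_{j\le h}S(\{u_1,\dots,u_j\})$ is at least $y+w_N$. For large $n$ we have $y+w_N\le2\log n/\tau$, so by (13) this has probability at least $c/L$.

The first two events are decreasing in the entries of the pattern. They are positively correlated, by Harris's inequality for product measures [5]. They depend only on entries outside $R$, so they are jointly independent of the third. All three therefore hold with $\Pr_0$-probability at least $c/L$.

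When they do, $Y$ is attained by a clade of $T'$. A common clade is either disjoint from $R$, or a singleton in $R$, or a superset of $B\cup R$. In the first two cases it scores at most $y\le Y-w_N$. In the third it scores at most $S(R)-w_P\le Y-w_P$. Hence $M_{T'}-M^\circ\ge w$.

For a mutation on a leaf edge, every pattern has probability at least $\alpha$ times its $\Pr_0$-probability. Thus $\Pr(x)\ge\alpha\ell\Pr_0(x)$ for all $x$. Since $M_{T'}\ge M^\circ$ always, we obtain
$$\mathbb E(M_{T'}-M^\circ)\ge c\ell/L.$$
The optimality of $T$ and (14) now give $c\ell/L\le2h^2w_N/n$. As $h=O(\log n)$, this proves (b). ◀
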